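# Optimal Error Rates for Natural Actor-Critic with Low-Discrepancy Sampling and Seed Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural actor-critic (NAC) update solves a linear system whose coefficients are estimated by simulation. A recent analysis of NAC with Array-RQMC sampling states a mean-squared error of order $(\log N)^{2d}/N^2$ for $N$ chains and $d$-dimensional seeds, plus two terms that do not vanish with $N$. We determine the optimal rate. We first show that the usual array average has worst-case error of exact order $(\log N)^d/N^2$. We then correct the average by replaying its seeds through a learned copy of the simulator. This gives error $O(\min\{1/N,K/N^2\})$, where $K$ counts the possible transitions, with no logarithm, no persistent bias and no access to the action-value function. The method extends from inverse transforms to simulators whose outcome regions lie in a known class of VC dimension $V$. For these simulators and well-conditioned systems, the minimax error with $n$ simulator calls and discount $\gamma$ is, up to absolute constants,
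$$\min\Big\{\frac{1}{(1-\gamma)n},\ \frac{VK}{(1-\gamma)^2n^2}\Big\}.$$

## 1 Introduction

Natural policy gradient methods multiply the policy gradient by the inverse Fisher matrix (Kakade, 2001). Natural actor-critic obtains this direction, together with a linear critic, from one system of equations (Peters et al., 2005). Its coefficients are expectations over trajectories, so the accuracy of the update depends on how those trajectories are sampled and used.

With independent trajectories, the mean-squared error decays as $1/N$. This order is unavoidable when the simulator hides its randomness (Azar et al., 2013). A simulator, however, is usually a deterministic function of the state and of a random seed visible to the user (Ng & Jordan, 2000). Randomized quasi-Monte Carlo (RQMC) exploits this by spreading the seeds evenly, as Arnold et al. (2022) do for policy gradients.

Array-RQMC (L'Ecuyer et al., 2008) advances $N$ chains together and matches the sorted states to a fresh point set at each step. For continuous states, known variance bounds include $O(N^{-3/2})$ for certain one-dimensional chains (L'Ecuyer et al., 2008), $o(N^{-1})$ in higher dimension (Gerber & Chopin, 2015), and $O(N^{-4/3})$ for one-dimensional Metropolis–Hastings over a fixed horizon (Du et al., 2026).

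For finite Markov decision processes, the paper *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling*, cited below as ANAC, states in its Theorem 14 that
$$\mathbb E\|\widehat w-w\|^2\le C\,\frac{(\log N)^{2d}}{N^2}+\frac{16C_\varepsilon}{\lambda_{\min}^2}+\frac{16\epsilon^2M_w^2}{\lambda_{\min}^2}.\tag{1}$$
Here $w$ is the population NAC direction, and $\widehat w$ is built from the exact action-value function. The second term reflects the gap between $w$ and the natural gradient, and the third comes from regularization. Theorem 13 of ANAC is the corresponding bound for the natural gradient.

### 1.1 Our Contribution

We first find the rate of the uncorrected array average. Theorem 6 lowers the logarithmic exponent from $2d$ to $d$ and shows that $d$ is best possible. The proof of Lemma 12 in ANAC applies a bound for a whole net to a single point of the net, so we do not rely on that lemma.

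Our main result is Theorem 10. Using the same sampler, we construct unbiased estimates of the NAC coefficients for which
$$\mathbb E\|\widehat w-w\|^2\le C\min\Big\{\frac1N,\frac K{N^2}\Big\}.$$
The constant depends only on the seed dimension, the quality of the net and the conditioning of the system. The same runs estimate the exact natural gradient at this rate, however poor the critic features are. With independent seeds, the result extends to outcome regions of finite VC dimension, whose indicators can have infinite Hardy–Krause variation. Theorem 11 gives matching lower bounds.

Using a learned approximation as a control variate is an old idea in numerical integration (Bakhvalov, 1959; see Blanchet et al., 2023). The closest trajectory-level precedent is replay estimation in imitation learning (Rajaraman et al., 2020; Swamy et al., 2022), where the dynamics are available and the expert is learned. We adapt it to learn the map from seeds to outcomes. The main step, Lemma 8, controls the probability of a mistake anywhere along a trajectory without losing a factor of the horizon, even when the training chains are dependent. Foster et al. (2024) prove horizon-free bounds of a related kind for finite policy classes and independent demonstrations.

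## 2 Background

Consider a Markov decision process with finite state set $\mathcal S$, finite action set $\mathcal A$, kernel $P$, reward $r(s,a)$, discount $\gamma\in[0,1)$ and start state $s_0$. Fix a positive, differentiable policy $\pi_\theta$, with score $\psi(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ and action-value function $Q$. A *transition* is a triple $x=(s,a,s')$. For a function $f$ of transitions, let
$$\nu f=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E f(x_t).$$
With the normalization of ANAC, the Fisher matrix, policy gradient and natural gradient are
$$G=\nu(\psi\psi^\top),\qquad g=\nu(\psi Q),\qquad \nabla_GJ=G^{-1}g.$$

Given critic features $\phi(s)$, stack $\widehat\phi=(\psi(s,a),\phi(s))$ and $\widetilde\phi=(0,\phi(s'))$. The NAC system is
$$\Xi\begin{pmatrix}w\\v\end{pmatrix}=b,\qquad \Xi=\nu f_\Xi,\quad b=\nu f_b,\qquad f_\Xi=\widehat\phi(\widehat\phi-\gamma\widetilde\phi)^\top,\quad f_b=r\widehat\phi.\tag{2}$$
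The block $w$ is the target in (1).

The simulator is a measurable map $\Lambda:\mathcal S\times[0,1)^d\to\mathcal A\times\mathcal S$. As in Lemma 12 of ANAC, the seed drives both the action and the next state. The *cell* of a transition $x$ is
$$B_x=\{u:\Lambda(s,u)=(a,s')\},\qquad |B_x|=\pi_\theta(a|s)P(s'|s,a),$$
where $|\cdot|$ denotes volume. The cells are unknown. Let $K_s$ be the number of nonempty cells at $s$, and let $K=\sum_sK_s\le|\mathcal S|^2|\mathcal A|$.

We use the Euclidean norm for vectors and the Frobenius norm for matrices, except where $\|\cdot\|_{\rm op}$ is written. For random vectors and matrices, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

## 3 Natural Actor Critic

The first assumption holds throughout. Its upper bounds can be arranged by rescaling.

**Assumption 1.** The functions $r,\psi,\phi$ can be evaluated, and $|r|,\|\psi\|,\|\phi\|\le1$. For a known $\lambda\in(0,1]$, we have $G\succeq\lambda I$ and $\nu(\phi\phi^\top)\succeq\lambda I$.

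Each rate below uses one of the following two assumptions.

**Assumption 2.** Every cell is a box, that is, a product of intervals.

**Assumption 3.** Every nonempty cell belongs to a known class $\mathcal C$ of Borel sets with VC dimension at most $V$, where $V\ge1$. We impose the usual measurability conditions on $\mathcal C$.

**Remark 1.** Coordinatewise inverse-CDF sampling, the setting of ANAC, satisfies Assumption 2. Assumption 3 covers boxes with $V=2d$. It also covers Gumbel-max sampling and rounded correlated Gaussians, whose cells are polyhedra after a fixed change of coordinates. No ergodicity is needed. A random initial state can be drawn by one extra call from an auxiliary start state, with the discount weights shifted by one step.

Theorem 2 of ANAC proves that (2) is solvable for small $\gamma$. A standard contraction argument, in the manner of Tsitsiklis & Van Roy (1997), covers every discount.

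**Lemma 1.** *The matrix $\Xi$ is invertible, and $\|\Xi^{-1}\|_{\rm op}\le4/(\lambda(1-\gamma))$.*

*Proof.* Take arbitrary vectors $w,v$, let $y=(y_1,y_2)=\Xi(w,v)$, and put $U=\phi^\top v$. Since $\mathbb E[\psi\mid s]=0$,
$$Gw-\gamma\,\nu\big(\psi U(s')\big)=y_1,\qquad \nu\big(\phi(s)(U(s)-\gamma U(s'))\big)=y_2.$$
Let $\alpha_1^2=w^\top Gw$ and $\alpha_2^2=\nu(U(s)^2)$. Shifting time in the definition of $\nu$ gives $\gamma\,\nu(U(s')^2)\le\alpha_2^2$. Multiplying the two equations by $w^\top$ and $v^\top$ and applying Cauchy–Schwarz, we get
$$\alpha_1\le\frac{\|y_1\|}{\sqrt\lambda}+\sqrt\gamma\,\alpha_2,\qquad (1-\sqrt\gamma)\alpha_2\le\frac{\|y_2\|}{\sqrt\lambda}.$$
Therefore
$$\|w\|+\|v\|\le\frac{\alpha_1+\alpha_2}{\sqrt\lambda}\le\frac{2\|y\|}{\lambda(1-\sqrt\gamma)}\le\frac{4\|y\|}{\lambda(1-\gamma)}.\qquad\square$$

Let $\kappa\ge1$ be any known upper bound on $\|\Xi^{-1}\|_{\rm op}$. Write $\operatorname{Solve}_R(A,y)$ for the minimum-norm minimizer of $\|Az-y\|$ over $\|z\|\le R$. Given estimates of the coefficients, we set
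$$(\widehat w,\widehat v)=\operatorname{Solve}_{\sqrt2\kappa}(\widehat\Xi,\widehat b),\qquad \widehat\nabla_GJ=\operatorname{Solve}_{1/(\lambda(1-\gamma))}(\widehat G,\widehat g).\tag{3}$$
The constraint replaces Tikhonov regularization and leaves no persistent error.

**Lemma 2.** *The estimates (3) satisfy*
$$\|\widehat w-w\|^2\le8\kappa^2\big(2\kappa^2\|\widehat\Xi-\Xi\|^2+\|\widehat b-b\|^2\big),$$
$$\|\widehat\nabla_GJ-\nabla_GJ\|^2\le\frac8{\lambda^2}\Big(\frac{\|\widehat G-G\|^2}{\lambda^2(1-\gamma)^2}+\|\widehat g-g\|^2\Big).$$

*Proof.* Write either system as $Az=y$, with radius $R$. Since $\|b\|\le\sqrt2$ and $\|g\|\le1/(1-\gamma)$, the true solution lies in the ball. On that ball, the true and estimated residuals differ by at most $e=R\|\widehat A-A\|+\|\widehat y-y\|$. Hence
$$\|A(\widehat z-z)\|\le\|\widehat A\widehat z-\widehat y\|+e\le\|\widehat Az-\widehat y\|+e\le2e.$$
Multiply by $\|A^{-1}\|_{\rm op}$ and square. $\square$

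## 4 Natural Actor–Critic with Array-RQMC Sampling

### 4.1 Randomized Quasi-Monte Carlo

A dyadic box is a product of intervals of the form $[j2^{-k},(j+1)2^{-k})$. A set of $N=2^m$ points in $[0,1)^D$ is a $(q,m,D)$-net, where $0\le q\le m$, if every dyadic box $B$ with $|B|\ge2^q/N$ contains exactly $N|B|$ points. We use two classical results.

**Theorem 3.** *(a) (Owen, 1995; 1998) Nested uniform scrambling preserves the net property almost surely and makes every point uniform. For square-integrable $F$, the scrambled points satisfy*
$$\operatorname{Var}\sum_kF(z_k)\le2^q3^DN\int\|F\|^2.$$
*(b) (Roth, 1954) There is $c_D>0$ such that any $N$ points in $[0,1)^D$ satisfy*
$$\int_{[0,1]^D}\Big(\#\{k:z_k\in[0,p)\}-N\prod_jp_j\Big)^2dp\ge c_D(\log N)^{D-1}.$$

An *array* consists of $N$ chains started at $s_0$, with independent, identically distributed lifetimes $\tau_i$. At each time $t\ge0$, chain $i$ receives a seed $u_{i,t}$. It is *live*, and calls the simulator, if $t<\tau_i$. Let $\mathcal F_t$ be generated by the lifetimes and all randomization before time $t$. Let $n_t(s)$ count the live chains at $s$.

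For Array-RQMC, we take a $(q,m,d+1)$-net whose first coordinate has exactly one point in each interval $[k/N,(k+1)/N)$. Sobol' points have this property, and scrambling preserves it. At each step we rank the live chains by a fixed total order on $\mathcal S$, break ties by index, and place the other chains last. We then scramble the net afresh. The chain of rank $k\in\{0,\dots,N-1\}$ receives the last $d$ coordinates of the point whose first coordinate lies in $[k/N,(k+1)/N)$. The live chains at $s$ thus correspond to an interval $I_s$ of length $n_t(s)/N$.

For $\Gamma\ge1$, call an array *$\Gamma$-regular* if, for every $t$, the following hold conditionally on $\mathcal F_t$:

- **(R1)** Each $u_{i,t}$ is uniform.
- **(R2)** For square-integrable $f_i$, we have $\operatorname{Var}\sum_if_i(u_{i,t})\le\Gamma\sum_i\operatorname{Var}f_i(u_{i,t})$.
- **(R3)** For every state $s$ and box $B$, the probability that no live chain at $s$ receives a seed in $B$ is at most $\exp(-n_t(s)|B|/\Gamma)$.

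**Lemma 4.** *Independent uniform seeds give a $1$-regular array. Array-RQMC is $\Gamma$-regular with $\Gamma=2^{q+2d+3}$.*

*Proof.* The first claim is immediate. For Array-RQMC, given $\mathcal F_t$, the matching depends only on the scramble of the first coordinate. The other coordinates are scrambled independently of it, which gives (R1).

Put $\Gamma_0=2^q3^{d+1}$. For (R2), center the $f_i$ and define $F(z,u)=f_i(u)$ when $z$ lies in the rank interval of chain $i$. Then $N\int\|F\|^2=\sum_i\operatorname{Var}f_i$, so Theorem 3(a) gives (R2) with constant $\Gamma_0$.

For (R3), let $Z$ count the points in $I_s\times B$, and put $\mu=n_t(s)|B|$. We may assume $\mu>0$. We have $\mathbb EZ=\mu$ and $\operatorname{Var}Z\le\Gamma_0\mu$. Every interval of positive length contains a dyadic interval of at least a quarter of that length. Thus, if $\mu\ge2^q4^{d+1}$, the box $I_s\times B$ contains a dyadic box of volume at least $2^q/N$, and $Z>0$. Otherwise $\Gamma_0+\mu\le\Gamma$, and Cantelli's inequality gives
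$$\mathbb P(Z=0)\le1-\frac{\mu}{\Gamma_0+\mu}\le e^{-\mu/\Gamma}.\qquad\square$$

Write $\omega_i=(\tau_i,u_{i,0},u_{i,1},\dots)$. Let $\omega=(\tau,u_0,u_1,\dots)$ consist of a lifetime with the same law and of independent uniform seeds.

**Lemma 5.** *In a $\Gamma$-regular array, each $\omega_i$ has the law of $\omega$. For every square-integrable $Y$,*
$$\operatorname{Var}\sum_iY(\omega_i)\le\Gamma N\operatorname{Var}Y(\omega).$$

*Proof.* The first claim follows from (R1) by induction on $t$. Let
$$D_t(\omega)=\mathbb E[Y\mid\tau,u_0,\dots,u_t]-\mathbb E[Y\mid\tau,u_0,\dots,u_{t-1}].$$
Then $Y-\mathbb EY=(\mathbb E[Y\mid\tau]-\mathbb EY)+\sum_tD_t$ is an orthogonal expansion in $L^2$. Sum it over the chains. The first terms are independent and $\mathcal F_0$-measurable, and they contribute $N\operatorname{Var}\mathbb E[Y\mid\tau]$.

Given $\mathcal F_t$, each $D_t(\omega_i)$ is a centered function of $u_{i,t}$. The sums $\sum_iD_t(\omega_i)$ are therefore martingale differences. By (R2), their second moments are at most $\Gamma N\,\mathbb E\|D_t\|^2$. Adding over $t$ proves the claim. $\square$

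### 4.2 Analysis of the Array Average

In this subsection every lifetime equals $T$, and we study the discounted average
$$\overline\nu f=\frac{1-\gamma}N\sum_{t<T}\gamma^t\sum_if(x_{i,t}).$$
As in Du et al. (2026), we split its error into orthogonal one-step terms.

**Theorem 6.** *Use Array-RQMC with $N=2^m\ge2$, and suppose Assumption 2 holds.*

*(a) For every $f$,*
$$\mathbb E\|\overline\nu f-\nu f\|^2\le\|f\|_\infty^2\Big(\frac{C_{d,q}K(\log N)^d}{(1-\gamma)N^2}+\gamma^{2T}\Big).$$
*If $\gamma^T\le1/N$, the estimates (3) formed from the averages of $f_\Xi,f_b,\psi\psi^\top,\psi Q$ consequently have mean-squared error $O((\log N)^d/N^2)$.*

*(b) Let $d\ge2$, $\gamma>0$, $T\ge3$ and $N\ge N_0(d,q)$. For every choice of net there is an instance with $K\le2^{d+3}$ and $\lambda=\gamma^2$ on which this estimate of $\nabla_GJ$ has mean-squared error at least $c'_d(\log N)^d/N^2$, where $c'_d>0$.*

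*Proof.* (a) Let $U_t(s)=(1-\gamma)\mathbb E[\sum_{k=t}^{T-1}\gamma^{k-t}f(x_k)\mid s_t=s]$, with $U_T=0$, and put
$$D_t(x)=(1-\gamma)f(x)+\gamma U_{t+1}(s')-U_t(s).$$
Then $\|D_t\|_\infty\le2\|f\|_\infty$, and $D_t$ has mean zero given $s$. Telescoping gives the martingale expansion
$$\overline\nu f-U_0(s_0)=\frac1N\sum_{t<T}\gamma^t\sum_iD_t(x_{i,t}).\tag{4}$$
Also, $\|U_0(s_0)-\nu f\|\le\gamma^T\|f\|_\infty$.

Given $\mathcal F_t$, the inner sum in (4) is the sum over the net of $F=\sum_xD_t(x)\mathbf 1_{I_s\times B_x}$. These boxes are disjoint, and $\int F=0$.

Up to endpoints, an interval is the disjoint union of its maximal dyadic subintervals, with at most two of each length. Taking products, each $I_s\times B_x$ is, up to a null set, a disjoint union of dyadic boxes. At most $2^{d+1}(k+1)^d$ of them have volume $2^{-k}$.

Let $F_0$ be the restriction of $F$ to the pieces with $k\le m-q$. The net integrates $F_0$ exactly. The remainder $F-F_0$ is bounded by $2\|f\|_\infty$ and vanishes outside a set of volume at most
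$$K2^{d+1}\sum_{k>m-q}(k+1)^d2^{-k}\le C'_{d,q}K\frac{(\log N)^d}N.$$
Applying Theorem 3(a) to $F-F_0$ bounds the conditional second moment of the inner sum by $C_{d,q}K(\log N)^d\|f\|_\infty^2$. Summing in (4) proves the first claim, and Lemma 2 gives the second.

(b) Fix $p=(p_0,\dots,p_d)\in(0,1)^{d+1}$, and write $u^{(j)}$ for the coordinates of a seed. The states are $s_0$, two states $c,c'$, and absorbing states indexed by $\{0,1\}^d$. The state $c$ comes first in the sorting order.

From $s_0$, move to $c$ if $u^{(2)}<p_0$, and to $c'$ otherwise. From $c'$, move to the all-zero state. From $c$, move to $(\mathbf 1\{u^{(j)}<p_j\})_{j=1}^d$.

The actions are $\pm1$. Action $+1$ is taken when $u^{(1)}<p_1$ at $c$, and when $u^{(1)}<1/2$ elsewhere. On the absorbing states, the policy is $\pi_\theta(a|s)\propto e^{\theta a}$ at $\theta=0$. On the other states it does not depend on $\theta$. The reward is $a$ at the all-one state and zero elsewhere. Take $\phi\equiv1$.

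All state values vanish, so $Q=r$, $G=\gamma^2$ and $\nabla_GJ=\prod_{j=0}^dp_j$. If $Z$ chains reach the all-one state, then
$$\overline\nu(\psi^2)=\gamma^2-\gamma^T,\qquad\overline\nu(\psi Q)=(\gamma^2-\gamma^T)Z/N.$$
The estimate is therefore $Z/N$.

The net property at time $0$ gives $|n_1(c)-Np_0|\le2^q$. The variable $Z$ counts the points of the time-$1$ net in $[0,n_1(c)/N)\times\prod_{j\ge1}[0,p_j)$. It thus differs by at most $2^q+1$ from the count in $[0,p)$. By Theorem 3(b),
$$\int\mathbb E\Big(Z-N\prod_jp_j\Big)^2dp\ge\tfrac12c_{d+1}(\log N)^d-(2^q+1)^2.$$
For large $N$, some $p$ gives the claimed bound. $\square$

The logarithm therefore belongs to the estimator, and no sharper analysis of the average can remove it. We next change the estimator.

### 4.3 The Algorithm

From now on, let $\mathbb P(\tau>t)=\beta^t$, where $\beta=(1+\gamma)/2$, and put $\rho=\gamma/\beta$. Dividing the discount between a random horizon and deterministic weights follows Zhang et al. (2020). For a finite sequence of transitions, define
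$$Y_f=(1-\gamma)\sum_t\rho^tf(x_t),\qquad Y_\nabla=(1-\gamma)\sum_t\rho^tr(x_t)\sum_{k\le t}\psi(x_k).$$
The second is the usual likelihood-ratio form of the gradient. Since $1-\rho=(1-\gamma)/(1+\gamma)$,
$$\|Y_f\|_\infty\le2\|f\|_\infty,\qquad\|Y_\nabla\|_\infty\le\frac4{1-\gamma}.\tag{5}$$

Let $X(\omega)=(x_0,\dots,x_{\tau-1})$ be the simulated path. Because $\beta\rho=\gamma$, we have $\mathbb EY_f(X)=\nu f$. Exchanging the two sums and using the Markov property gives $\mathbb EY_\nabla(X)=g$.

A *surrogate* is a measurable map $\widehat\Lambda$ that, on input $(s,u)$, either returns a pair $(a,s')$ or abstains. Let $\widehat X(\omega)$ be the path it generates from $\omega$, cut off at its first abstention. We learn the surrogate from a pilot array and then run an independent second array $\omega_1,\dots,\omega_N$. The *replay estimate* of $\mathbb EY(X)$ is
$$\widehat I(Y)=\int Y(\widehat X(\omega))\,\mathbb P(d\omega)+\frac1N\sum_{i=1}^N\big[Y(X(\omega_i))-Y(\widehat X(\omega_i))\big].\tag{6}$$

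The integral needs no simulator calls. Let $\widehat p(x)$ be the volume of the surrogate's cell for $x$, and let $\widehat P$ be the resulting substochastic state matrix. Put
$$\nu_0(x)=(1-\gamma)[(I-\gamma\widehat P)^{-1}]_{s_0,s}\,\widehat p(x),\qquad \widehat U=(I-\gamma\widehat P)^{-1}\widehat r,$$
where $\widehat r(s)=\sum_{a,s'}\widehat p(s,a,s')r(s,a)$. The integral is $\nu_0f$ for $Y_f$, and $\nu_0(\psi\,(r+\gamma\widehat U(s')))$ for $Y_\nabla$.

**The box learner.** Under Assumption 2, let $\widehat B_x$ be the smallest closed box containing the pilot seeds that produced $x$, or the empty set if there are none. Then $\widehat B_x\subseteq B_x$. The surrogate returns the outcome of $x$ on $\widehat B_x$ and abstains outside these boxes. This is the classical rectangle learner (Blumer et al., 1989).

Under Assumption 3 we use the one-inclusion prediction rule.

**Theorem 7.** *(Haussler et al., 1994) For a class $\mathcal C$ of VC dimension at most $V$, there is a rule with the following property. Given $j$ independent uniform points labelled by membership in any $B\in\mathcal C$, it returns a set $\widehat B$ with $\mathbb E|\widehat B\triangle B|\le V/(j+1)$.*

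**The VC learner.** Let $W_s$ be the number of pilot calls at $s$. If $W_s=0$, abstain at $s$. Otherwise keep the first $j$ of these calls, where $j$ is the largest power of two not exceeding $W_s$. For each transition $x$ seen among them, form $\widehat B_x$ by Theorem 7. Return the outcome of $x$ if the seed lies in $\widehat B_x$ and in no other of these sets. Abstain otherwise.

---

**Algorithm 1: Replay Natural Actor-Critic (one update direction)**

1. Run a pilot array of $N$ chains, recording states, seeds and outcomes.
2. Fit $\widehat\Lambda$ with the box learner or the VC learner.
3. Run an independent array of $N$ chains, and replay its seeds through $\widehat\Lambda$.
4. Set $\widehat\Xi=\widehat I(Y_{f_\Xi})$, $\widehat b=\widehat I(Y_{f_b})$, $\widehat G=\widehat I(Y_{\psi\psi^\top})$ and $\widehat g=\widehat I(Y_\nabla)$.
5. Return $\widehat w$ and $\widehat\nabla_GJ$ from (3).

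---

The expected number of simulator calls is $4N/(1-\gamma)$.

### 4.4 Replay Analysis

The correction in (6) vanishes whenever the two paths agree. We therefore study
$$M=\mathbb P\big(X(\omega)\ne\widehat X(\omega)\mid\widehat\Lambda\big),$$
where $\omega$ is independent of the pilot.

Let $\ell_s$ be the expected number of calls that one chain makes at $s$. States with $\ell_s=0$ can be ignored. Define
$$e_s=|\{u:\widehat\Lambda(s,u)\ne\Lambda(s,u)\}|,\qquad\mathcal E_s=\{W_s\ge N\ell_s/2\}.$$
The next lemma rests on a cancellation. The pilot is likely to undersample a state only if a fresh chain is unlikely to reach that state at all.

**Lemma 8.** *For any surrogate built from a $\Gamma$-regular pilot,*
$$\mathbb EM\le\sum_s\Big(\frac{8\Gamma}N+\ell_s\,\mathbb E[e_s\mathbf 1_{\mathcal E_s}]\Big).$$

*Proof.* Let $L_s$ count the calls of a fresh chain at $s$, and let $h_s=\mathbb P(L_s\ge1)$. If the two paths differ, then at their first difference the true path uses a state and seed on which the surrogate is wrong or abstains. Let $M_s$ be the conditional probability that the true path ever does this at $s$. Then $M\le\sum_sM_s$ and $M_s\le h_s$. Since $u_t$ is independent of $\{t<\tau,\ s_t=s\}$, a union bound also gives $M_s\le\ell_se_s$. Hence
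$$\mathbb EM_s\le h_s\mathbb P(\mathcal E_s^c)+\ell_s\mathbb E[e_s\mathbf 1_{\mathcal E_s}].$$

The lifetime is memoryless. By the strong Markov property, conditionally on $L_s\ge1$, the variable $L_s$ is geometric on $\{1,2,\dots\}$ with mean $\ell_s/h_s$. Thus $\mathbb EL_s^2\le2\ell_s^2/h_s$. Lemma 5 gives
$$\mathbb EW_s=N\ell_s,\qquad\operatorname{Var}W_s\le2\Gamma N\ell_s^2/h_s.$$
Chebyshev's inequality now yields $\mathbb P(\mathcal E_s^c)\le8\Gamma/(Nh_s)$, and $h_s$ cancels. $\square$

**Lemma 9.** *(a) Under Assumption 2, the box learner with a $\Gamma$-regular pilot satisfies $\mathbb EM\le4(d+2)\Gamma K/N$.*

*(b) Under Assumption 3, the VC learner with independent pilot seeds satisfies $\mathbb EM\le24VK/N$.*

*Proof.* (a) Fix $s$ and a deterministic box $C$. Say that $C$ is hit when a live pilot chain at $s$ receives a seed in $C$. By (R3),
$$\mathbf 1\{C\text{ is not hit before }t\}\exp\Big(\frac{|C|}\Gamma\sum_{k<t}n_k(s)\Big)$$
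is a nonnegative supermartingale starting at one. Since $W_s=\sum_kn_k(s)$, Fatou's lemma gives
$$\mathbb P(\mathcal E_s,\ C\text{ is never hit})\le\exp\Big(-\frac{N\ell_s|C|}{2\Gamma}\Big).\tag{7}$$

Take a cell $B_x$ at $s$ of positive volume, and one of its $2d$ faces. Let $Z$ be the volume of the slab of $B_x$ between this face and the hyperplane through the corresponding face of $\widehat B_x$. Set $Z=|B_x|$ if $\widehat B_x$ is empty. For $0<y<|B_x|$, the event $Z>y$ implies that the deterministic slab of volume $y$ along this face is never hit. By (7),
$$\mathbb E[Z\mathbf 1_{\mathcal E_s}]\le\int_0^\infty e^{-N\ell_sy/(2\Gamma)}dy=\frac{2\Gamma}{N\ell_s}.$$
The $2d$ slabs cover $B_x\setminus\widehat B_x$, and $e_s$ is the sum of $|B_x\setminus\widehat B_x|$ over the cells at $s$. Therefore $\ell_s\mathbb E[e_s\mathbf 1_{\mathcal E_s}]\le4d\Gamma K_s/N$. Apply Lemma 8 and use $|\mathcal S|\le K$.

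(b) Order the pilot calls by time and then by chain index. We may generate the pilot by giving each state its own infinite sequence of independent uniform seeds, consumed in this order. Each call then receives a fresh uniform seed, so the law of the pilot is unchanged.

For fixed $j$, let $e_{s,j}$ be the error of the rule trained on the first $j$ seeds of the sequence at $s$, whether or not the pilot consumes them all. A seed is predicted correctly if its own transition has been seen and it lies in none of the sets $\widehat B_x\triangle B_x$. Theorem 7 and the inequality $p(1-p)^j\le1/(j+1)$ give
$$\mathbb Ee_{s,j}\le\sum_{x}\Big(\frac V{j+1}+|B_x|(1-|B_x|)^j\Big)\le\frac{2VK_s}j,$$
where the sum runs over the nonempty cells at $s$.

On $\mathcal E_s$, the learner selects a power of two greater than $N\ell_s/4$. Its choice depends on the seeds, so we sum over all possible choices:
$$\mathbb E[e_s\mathbf 1_{\mathcal E_s}]\le\sum_{k\ge0:\,2^k>N\ell_s/4}\frac{2VK_s}{2^k}\le\frac{16VK_s}{N\ell_s}.$$
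Lemma 8 with $\Gamma=1$ completes the proof. $\square$

We can now prove the main result.

**Theorem 10.** *Suppose Assumption 1 holds, and run Algorithm 1 in either of the following ways.*

*(a) Under Assumption 2, use the box learner and two $\Gamma$-regular arrays, such as Array-RQMC. Set*
$$\Delta_N=\frac\Gamma N\min\Big\{1,\frac{4(d+2)\Gamma K}N\Big\}.$$

*(b) Under Assumption 3, use the VC learner and independent seeds. Set*
$$\Delta_N=\frac1N\min\Big\{1,\frac{24VK}N\Big\}.$$

*Then $\widehat\Xi,\widehat b,\widehat G,\widehat g$ are unbiased, and for every $\gamma\in[0,1)$,*
$$\mathbb E\|\widehat w-w\|^2\le2816\,\kappa^4\Delta_N,\qquad\mathbb E\|\widehat\nabla_GJ-\nabla_GJ\|^2\le\frac{640\,\Delta_N}{\lambda^4(1-\gamma)^2}.$$

*Proof.* Take $\Gamma=1$ in case (b), and condition on the pilot. By Lemma 5, the mean of (6) is $\mathbb EY(X)$. The difference $Y(X)-Y(\widehat X)$ has norm at most $2\|Y\|_\infty$ and vanishes outside an event of probability $M$. Lemma 5 therefore bounds the conditional variance of (6) by $4\Gamma\|Y\|_\infty^2M/N$. Using $M\le1$ and Lemma 9, we obtain
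$$\mathbb E\|\widehat I(Y)-\mathbb EY(X)\|^2\le4\|Y\|_\infty^2\Delta_N.\tag{8}$$

Assumption 1 gives $\|f_\Xi\|_\infty^2\le10$, $\|f_b\|_\infty^2\le2$ and $\|\psi\psi^\top\|_\infty\le1$. By (5) and (8), the mean-squared errors of $\widehat\Xi,\widehat b,\widehat G,\widehat g$ are at most
$$160\Delta_N,\qquad32\Delta_N,\qquad16\Delta_N,\qquad\frac{64\Delta_N}{(1-\gamma)^2},$$
respectively. Substitute these in Lemma 2 and use $\kappa\ge1\ge\lambda$. $\square$

Compared with (1), the logarithmic factor and both persistent terms are gone. The two targets $w$ and $\nabla_GJ$ still differ when the critic is misspecified, but each is now estimated at rate $N^{-2}$ without access to $Q$. Part (b) also shows that this rate does not require low-discrepancy points. Recording independent seeds is enough.

## 5 Lower Bounds

We allow an algorithm to know everything except $\Lambda$ and $P$. It may call the simulator at arbitrary, adaptively chosen pairs $(s,u)$. It has *budget $n$* if its expected number of calls is at most $n$ on every instance.

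It has *uniform seeds* if, in addition, the expected number of calls with $u\in C$ is at most $n|C|$ for every Borel set $C$ and every instance. This includes every array scheme satisfying (R1), with any processing of its output. In particular, it includes Algorithm 1.

**Theorem 11.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $\gamma\ge1/2$, $K\ge32$ and $N_*=(1-\gamma)n\ge1$. Consider ergodic instances with at most $K$ nonempty cells, $\lambda=1$, $\|\Xi^{-1}\|_{\rm op}\le2$ and $w=\nabla_GJ$.*

*(a) For each $V\ge4$ there is a class $\mathcal C$ of VC dimension at most $V$ such that every algorithm with budget $n$ has, on some such instance with cells in $\mathcal C$,*
$$\mathbb E\|\widehat w-w\|^2\ge c\min\Big\{\frac1{N_*},\frac{VK}{N_*^2}\Big\}.$$

*(b) Every algorithm with budget $n$ and uniform seeds has, on some such instance with an inverse-CDF simulator,*
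$$\mathbb E\|\widehat w-w\|^2\ge c\min\Big\{\frac1{N_*},\frac K{N_*^2}\Big\}.$$

*Proof.* We hide independent signs in small regions of the seed space, following the method of Bakhvalov (1959). Put $\eta=1-\gamma$. Let $k=\lfloor V/2\rfloor-1$ in case (a), and $k=1$ in case (b). Define
$$J=\min\{k\lfloor K/32\rfloor,\lfloor\eta n\rfloor\},\qquad L=\lceil8n/J\rceil.$$
Then $J\ge1$, $\eta L\ge8$ and $JL\le9n$.

*The instances.* Cut $[0,1)$ into $J$ equal strips, and each strip into $L$ equal slots. Mark one slot in each strip. In case (a) the marked slots are chosen independently and uniformly. In case (b) they are the leftmost slots. Give strip $j$ an independent uniform sign $\xi_j$. Collect consecutive strips into $\lceil J/k\rceil$ groups of at most $k$ strips.

There is a central site $o$, and there are three sites $z_l^0,z_l^+,z_l^-$ for each group $l$. The coordinate $u^{(2)}$ determines the next site:

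- From $o$, an unmarked slot in group $l$ leads to $z_l^0$.
- From $o$, the left fraction $1/2+\xi_j/6$ of the marked slot of strip $j$ leads to $z_l^+$, where $l$ is its group. The rest of that slot leads to $z_l^-$.
- From $z_l^0$, the chain returns to $o$.
- From $z_l^\pm$, it returns to $o$ if $u^{(2)}<\eta$, and otherwise stays.

A state consists of a site and the previous action, and the start state is $(o,+1)$. The actions are $\pm1$, with $\pi_\theta(a|s)\propto e^{\theta a}$ at $\theta=0$. Action $+1$ is taken when $u^{(1)}<1/2$. The feature $\phi$ is the previous action. The reward is $a$ at the sites $z_l^+$ and zero elsewhere.

The chain is irreducible and aperiodic. Each group contributes eight site transitions, and hence $32$ cells, so there are at most $K$ cells in all. Every cell restricts $u^{(1)}$ to one half of $[0,1)$ and $u^{(2)}$ to a union of at most $k+1$ intervals. A set shattered by this class must lie in one half, so the class has VC dimension at most $2(k+1)$. In case (a) this is at most $V$. In case (b) each union is a single interval, and the simulator is an inverse CDF for a fixed order of outcomes.

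*The target.* Let $D_o,D_0,D_*$ be the discounted occupancies of $o$, of all sites $z_l^0$, and of all sites $z_l^\pm$. They sum to one and satisfy
$$D_0=\gamma(1-1/L)D_o,\qquad D_*=\gamma D_o/L+\gamma^2D_*.$$
They therefore do not depend on the marks or the signs. Both $D_0$ and $D_*=\gamma D_o/((1+\gamma)\eta L)$ are at most $D_o$. It follows that $D_o\ge1/3$ and $D_*\ge1/(9\eta L)$. The same balance equation gives the occupancy of the sites $z_l^+$ as
$$D_+=D_*\Big(\frac12+\frac1{6J}\sum_j\xi_j\Big).\tag{9}$$

We have $\psi=a$ and $\phi(s')=a$. All state values vanish, so $Q=r$. Direct substitution gives
$$G=\nu(\phi^2)=1,\qquad g=D_+,\qquad\Xi=\begin{pmatrix}1&-\gamma\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}D_+\\0\end{pmatrix}.$$
Thus $w=\nabla_GJ=D_+$, and the conditioning requirements hold.

*The number of marks found.* Say that a mark is found if some call at $o$ has $u^{(2)}$ in its slot. In case (b), the marked slots form a fixed set of measure $1/L$. The expected number found is at most $n/L\le J/2$.

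In case (a), let $n_j$ count the calls at $o$ in strip $j$. Until its mark is found, that mark is conditionally uniform over the slots not yet probed. Each of the first $\lfloor L/2\rfloor$ calls in the strip therefore finds it for the first time with conditional probability at most $2/L$. Hence
$$\mathbb P(\text{mark }j\text{ is found})\le\frac{2\,\mathbb En_j}L+\mathbb P(n_j>L/2)\le\frac{4\,\mathbb En_j}L.$$
The expected number found is at most $4n/L\le J/2$.

*The risk.* Condition on the algorithm's internal randomness, the marked slots, and its calls and their answers. Changing the sign of an unfound mark changes none of these. The signs of the unfound marks thus remain independent and uniform. By (9), the average mean-squared error is at least
$$\frac J2\Big(\frac{D_*}{6J}\Big)^2\ge\frac J{2(54\eta JL)^2}\ge\frac J{2(486N_*)^2}.$$
Some instance has error at least this average. Finally, $J\ge\min\{kK/64,N_*/2\}$, and $k\ge V/5$ in case (a). $\square$

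For $n\ge4/(1-\gamma)$, take $N=\lfloor(1-\gamma)n/4\rfloor$ and $\kappa=2$ in Theorem 10(b). Together with Theorem 11(a), this gives the minimax rate stated in the abstract, simultaneously in $n,K,V$ and $\gamma$ over the range of Theorem 11.

Theorems 10(a) and 11(b) likewise match for fixed $d$ and $q$. In particular, no RQMC scheme improves on the Monte Carlo order, in the worst case, until the number of chains exceeds the order of $K$. The restriction to uniform seeds in Theorem 11(b) is needed, since freely chosen seeds can locate the thresholds of an inverse CDF by bisection.

## 6 Conclusion

For finite Markov decision processes, the Array-RQMC average estimates the natural gradient with worst-case mean-squared error of order $(\log N)^d/N^2$. Replaying the seeds through a learned simulator improves this to $\min\{1/N,K/N^2\}$, which is optimal among methods with uniform seeds. For cells of bounded VC dimension, the same construction is minimax optimal among all algorithms.

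The matching bounds hold at fixed conditioning. We have not determined the optimal dependence on $\kappa$ and $\lambda$, or whether the factor $(1-\gamma)^{-2}$ for the exact natural gradient can be reduced. The box version needs only coordinatewise minima and maxima and sparse linear systems on the visited states. For general VC classes, our result bounds simulator calls and makes no claim about running time.

## References

ANAC. *Analysis of Natural Actor-Critic with Randomized Low-Discrepancy Sampling*. Manuscript.

S. M. R. Arnold, P. L'Ecuyer, L. Chen, Y.-F. Chen, and F. Sha. Policy learning and evaluation with randomized quasi-Monte Carlo. *AISTATS*, 2022.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 4, 1959.

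J. Blanchet, H. Chen, Y. Lu, and L. Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

J. Du, J. Dick, Z. Pan, and H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431, 2026.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77, 2015.

D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

S. M. Kakade. A natural policy gradient. *NeurIPS*, 2001.

P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

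A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

A. B. Owen. Randomly permuted (t,m,s)-nets and (t,s)-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*. Springer, 1995.

A. B. Owen. Scrambling Sobol' and Niederreiter–Xing points. *Journal of Complexity*, 14, 1998.

J. Peters, S. Vijayakumar, and S. Schaal. Natural actor-critic. *ECML*, 2005.

N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

K. F. Roth. On irregularities of distribution. *Mathematika*, 1, 1954.

G. Swamy, N. Rajaraman, M. Peng, S. Choudhury, J. A. Bagnell, Z. S. Wu, J. Jiao, and K. Ramchandran. Minimax optimal online imitation learning via replay estimation. *NeurIPS*, 2022.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

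K. Zhang, A. Koppel, H. Zhu, and T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM Journal on Control and Optimization*, 58, 2020.
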